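# The Price of Learning under Nondeterminism: A Square-Root Law for Reach-Avoid Control of Linearly Parametrized Models with Unknown Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal controller synthesis distinguishes stochastic noise, nondeterministic disturbances, and unknown constant parameters. Robust abstractions pay for the parameters at every step. Learning them is difficult because trajectories reveal only the sum of the three effects. We determine how much robustness learning costs for fully observed models that are linear in $r$ bounded parameters, with additive i.i.d. noise and an additive disturbance in a box. The noise law is unknown and arbitrary, and an adversary chooses the disturbance after seeing the noise. Over $T$ finite-horizon reach-avoid episodes, and from closed-loop data alone, our learner has $\tilde O(\sqrt T)$ excess failures with high probability. The benchmark is the optimal controller that knows the parameters and the noise law, but faces a box enlarged by a factor $\kappa=O(\sqrt{r\ln(rR)\ln(nT)})$. Here $n$ is the state dimension and $R$ is the range of the dynamics relative to the box. The excess is polynomial in $n$, $r$, the horizon, and $\ln R$. Conversely, for $D=r\ln R$ and $R\ge16D^2$, learning in polynomially many episodes requires $\kappa=\Omega(\sqrt D/\ln D)$ in the worst case. These results concern data, and our learner is not computationally efficient.

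## 1 Introduction

**Three sources of uncertainty.** A drone is pushed by random gusts, is affected by unmodeled aerodynamics, and carries a load of unknown mass. Badings et al. (2023) capture all three in one model, with noise of unknown distribution, a set-bounded disturbance, and a constant unknown parameter. Their abstraction uses noise samples to bound probabilities and treats the other two sources as nondeterministic.

**Robustness is not enough.** A constant parameter can be learned, but a robust abstraction guards against all of its values forever. Badings et al. therefore propose to combine abstraction with learning. They also propose to absorb linearization errors and neighboring subsystems into the disturbance. Together, these proposals raise a basic question: how much epistemic uncertainty can be removed when the disturbance also acts on the data?

**Confounded observations.** Arbitrary noise need not have a mean, so regression may fail. Its law may also have fine structure that decides whether the goal is reached, so a parameter error can be tiny relative to the spread of the noise and still be fatal. Finally, the disturbance can conceal a small error in every observation, however often it is repeated.

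**Problem statement.** We measure the cost of learning by the factor by which the disturbance must be enlarged for an informed controller to lose its advantage.

> **Problem.** Given only closed-loop data, fail a reach-avoid specification hardly more often than the best controller that *knows the parameter and the noise law* but faces a disturbance that is *$\kappa$ times larger*. How small can $\kappa$ be if learning must take polynomially many episodes?

We answer this question up to logarithmic factors. Our models are linear in $r$ bounded parameters, the noise is additive and i.i.d., and the disturbance lies in a box. If $R$ is the range of the dynamics in units of that box, then $D=r\ln R$ is proportional to the number of relevant bits of the parameter.

**1) A factor of about $\sqrt D$ suffices.** A signed sum of about $D$ candidate parameter errors can reproduce another such error. The concealed errors might add up along this sum, which would give $\kappa\approx D$. We show that along a random walk they cancel instead, for every noise law. A minimax argument turns this cancellation into tests that do not depend on the law.

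**2) A factor of about $\sqrt D$ is necessary.** For noise with a comb-shaped density, one scalar parameter can act like many independent ones. Hence the necessary factor grows with $R$ even for $r=1$.

**Contributions.** To our knowledge, Theorem 1 is the first polynomial regret bound for these models under both arbitrary unknown noise and adversarial disturbances. It needs no noise samples, simulator, excitation condition, or continuity in the state. Corollary 1 removes the need to know the size of the box, within a given range. Theorem 2 shows that the enlargement is nearly optimal in the worst case.

### Related Work

**Abstractions.** Badings and Abate (2025) give a simulation relation for models with noise and nondeterminism, in which parameters may change at every step. Gracia et al. (2024) treat known nonlinear dynamics using noise samples. Gracia and Lahijanian (2026) study when refinement is asymptotically optimal. A recent preprint (arXiv:2612.20254) obtains asymptotic optimality for unknown dynamics by sampling at chosen state-input pairs. We cannot choose the states, and an adversary perturbs every observation.

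**Online control.** Kakade et al. (2020) prove $\tilde O(\sqrt T)$ regret for linearly parametrized dynamics with Gaussian noise and no disturbance. Their dependence on the dimensions is better than ours. Osband and Van Roy (2014) allow sub-Gaussian noise, and pay for a Lipschitz constant of the value function. Hazan, Kakade, and Singh (2020) handle adversarial disturbances for linear systems with convex costs. Ho et al. (2021) bound mistakes in a worst-case model. Appel and Kosoy (2025) give a general framework for regret relative to a worst-case value.

**Misspecification.** In linear bandits, efficient learning amplifies a uniform modeling error by about the square root of the dimension (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). This is the closest precedent for our result. The upper bounds there use least squares and concern a mean reward. Our objective depends on the whole noise law, and the amplification turns out to be larger.

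**Techniques.** Optimism with model elimination follows Russo and Van Roy (2013) and Sun et al. (2019). Bounding shifts of a random walk by entropy increments goes back to Kaimanovich and Vershik (1983); see also Benjamini et al. (2015). Hsieh et al. (2025) use a related counting argument to sparsify Cayley graphs. We use the forward-backward martingale decomposition of Lyons and Zheng (1988), as in Naor et al. (2006). Obtaining tests by minimax duality follows Le Cam (1973).

## 2 Problem Statement

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. The point $[x]\in\mathbb Z^n$ is nearest to $x$, with ties rounded up. The integral of $g$ under $\nu$ is $\nu g$, and $d_{\rm TV}$ is total variation distance.

### Models with Three Sources of Uncertainty

The observed state $x_k\in\mathbb R^n$ evolves as

$$x_{k+1}=F(x_k,u_k)\,\alpha+q_k+\eta_k,\qquad u_k\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$

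The parameter $\alpha\in[-1,1]^r$ is constant and unknown. The safe set $\mathcal Z$ and the goal set $\mathcal G\subseteq\mathcal Z$ are known Borel sets.

**Assumption 1.** The map $F$, with values in $\mathbb R^{n\times r}$, is known, Borel in $x$, and continuous in $u$. On $\mathcal Z\times\mathcal U$ it satisfies $\|F\|\le R$, where $R\ge2$.

**Assumption 2.** Each $\eta_k$ has the same unknown law $\mu$ and is independent of everything that precedes it, including $x_k$ and $u_k$. The disturbance satisfies $\|q_k\|\le1$ and may depend on the entire past and on $\eta_k$.

Any box of positive widths can be brought to this form by rescaling the coordinates and moving its center into the noise. We impose no condition on $\mu$.

**Example 1.** If column $i$ of $F(x,u)$ is $A_ix+B_iu$ and $\alpha$ lies in the unit simplex, then Eq. (1) is the model with additive disturbance of Badings et al. (2023). Their compact safe and input sets make $R$ finite.

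### Reach-Avoid Learning Problem

The learner plays $T\ge2$ episodes. Episode $t$ starts in a state $x_0^t\in\mathcal Z\setminus\mathcal G$, which an adversary may choose based on the past. It ends in success when the state enters $\mathcal G$. It ends in failure when the state leaves $\mathcal Z$, or after $K$ steps without success.

**Definition 1.** For $\kappa>0$, let $P_k=0$ on $\mathcal G$, let $P_k=1$ outside $\mathcal Z$, and let $P_K=1$ outside $\mathcal G$. In all other cases, let

$$P_k(x)=\inf_{u\in\mathcal U}\ \mathbb E_{\eta\sim\mu}\sup_{\|q\|<\kappa}P_{k+1}\big(F(x,u)\alpha+q+\eta\big).$$

The *informed failure probability* is $p_\kappa=P_0$.

This is the robust Bellman recursion for known $\alpha$ and $\mu$. A supremum over an open ball is lower semicontinuous in the center, so the expectation exists.

**Formal problem.** Given $\beta\in(0,1)$, find a learner, a factor $\kappa$, and a regret bound $\rho$ such that, with probability at least $1-\beta$, at most $\sum_{t\le T}p_\kappa(x_0^t)+\rho$ episodes fail.

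Throughout, we use the constants

$$J=\lceil256\,r\ln(rR)\rceil,\qquad B=36+144\sqrt{J\ln(4nT)}.$$

## 3 Abstraction from Closed-Loop Data

We build one abstraction for each candidate parameter. In place of noise samples, a candidate uses past transitions, translated according to its own prediction.

### Rounded Model

The set of *candidates* is $\Theta=[-1,1]^r\cap\lceil4R\rceil^{-1}\mathbb Z^r$. Let $\theta^\star$ be a candidate nearest to $\alpha$. We obtain $M(x,u)$ by rounding the entries of $F(x,u)$ toward zero to multiples of $1/(8r)$. For $x\in\mathcal Z$, these matrices lie in a set $\mathcal M$ of size at most $(16rR+1)^{nr}$, and

$$\|M(x,u)\theta^\star-F(x,u)\alpha\|\le\tfrac18+\tfrac18=\tfrac14. \tag{2}$$

The learner records a transition as $(M,y)=(M(x_k,u_k),[x_{k+1}])$. Let $\xi=[\eta_k]$ be its unobserved rounded noise, and let $\nu$ be the law of $\xi$. By Eq. (2),

$$\|y-M\theta^\star-\xi\|\le3. \tag{3}$$

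### Successor Sets

For $g:\mathbb Z^n\to[0,1]$ and $a\ge1$, the worst case over a box of successors is

$$g^a(z)=\max\{g(y):y\in\mathbb Z^n,\ \|y-z\|\le a\},\qquad z\in\mathbb R^n.$$

Numerical superscripts on functions always have this meaning. We repeatedly use that

$$\|z-z'\|\le c\quad\text{implies}\quad g^a(z)\le g^{a+c}(z'). \tag{4}$$

### Candidate Controllers

Suppose we have batches $\mathcal B_{K-1},\dots,\mathcal B_0$ of $N$ transitions each, *observed in this order*. At step $k$, we write $\operatorname{avg}_b$ for the average over the transitions $(M_b,y_b)$ in $\mathcal B_k$. Fix a countable dense set $\mathcal U_0\subseteq\mathcal U$.

For $\theta\in\Theta$, we define failure values $W_{k,\theta}$ with the same boundary values as $P_k$. In all other cases, let

$$W_{k,\theta}(x)=\min_{u\in\mathcal U_0}Q_{k,\theta}(M(x,u)),\qquad Q_{k,\theta}(M)=\operatorname{avg}_b f_{k+1,\theta}^{\,B+6}\big(y_b+(M-M_b)\theta\big),$$

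where $f_{k,\theta}(y)=\sup\{W_{k,\theta}(x):[x]=y\}$. The minimum is attained because $\mathcal M$ is finite. The feedback controller $c_\theta(x,k)$ selects the first minimizer in a fixed enumeration of $\mathcal U_0$.

By the order of the batches, $f_{k+1,\theta}$ is determined before $\mathcal B_k$ begins.

## 4 Distribution-Free Tests via Random Walks

We next show that tests on a few candidates bound the error of another candidate. The proofs are in Appendix A.

### Redundant Vectors

Given $w_1,\dots,w_I\in\mathbb R^r$, draw $L\sim\mathrm{Poisson}(I)$ and $L$ independent uniform pairs $(j_l,\sigma_l)\in\{1,\dots,I\}\times\{\pm1\}$. The endpoint of this random walk is $S=\sum_{l\le L}\sigma_lw_{j_l}$. For $I=0$ we have $S=0$.

**Definition 2.** A vector $w_0$ is *redundant* given $w_1,\dots,w_I$ if $d_{\rm TV}(S,S+w_0)\le1/2$.

**Lemma 1.** For any $w_1,\dots,w_J\in\Theta-\Theta$, there are at least $J/2$ indices $i$ such that $w_i$ is redundant given $w_{i+1},\dots,w_J$.

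### Extrapolation with Square-Root Loss

The quantity $\nu g-\nu g^a(\cdot+v)$ measures how well $g$ detects a shift of the noise by $v$ when an adversary may move each outcome by $a$. The next lemma says that if none of the shifts $Gw_j$ is detected at radius 18, then a redundant shift is harmless at radius $B$.

**Lemma 2.** Let $w_0$ be redundant given $w_1,\dots,w_I$, where $I\le J$. For every $G\in\mathbb R^{n\times r}$ and $h:\mathbb Z^n\to[0,1]$, there are $g_1,\dots,g_I:\mathbb Z^n\to[0,1]$ such that, *for every* probability measure $\nu$ on $\mathbb Z^n$,

$$\nu h-\nu h^B(\cdot+Gw_0)\le\frac8T+8\sum_{j=1}^I\big[\nu g_j-\nu g_j^{18}(\cdot+Gw_j)\big]. \tag{5}$$

The radius $B$ grows only as $\sqrt J$. Moreover, the functions $g_j$ do not depend on $\nu$, so the learner only has to estimate their means and never the noise law itself.

We fix one choice of the $g_j$ for each input of the lemma. The recorded data take countably many values, so this choice raises no measurability issue.

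## 5 Overall Learning Method

The learner plays the first $K$ episodes arbitrarily, with forecast $\hat p_t=0$. It then runs epochs with $N=1,2,4,\dots$, stopping after episode $T$. An epoch has $KN$ episodes and is preceded by exactly $KN$ episodes. Put

$$\Lambda=\ln\big(18\,TKJ^2|\mathcal M||\Theta|^{J+3}/\beta\big),\qquad\varepsilon=\sqrt{\Lambda/N},\qquad\Xi=K^2N\varepsilon.$$

**1) Create abstractions.** At the start of an epoch, split the first transitions of the preceding episodes, in temporal order, into $\mathcal B_{K-1},\dots,\mathcal B_0$. Compute all $W_{k,\theta}$. Set the score of every ordered pair of candidates to zero.

**2) Control optimistically.** A candidate $\theta$ *survives* at the start of an episode if the score of $(\theta,\theta')$ is at most $2\Xi$ for every $\theta'$. Run the controller of a survivor $\theta_t$ that minimizes $W_{0,\theta}(x_0^t)$. The forecast is

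$$\hat p_t(x)=\max\Big\{0,\ \min_{\theta\text{ survives}}W_{0,\theta}(x)-K\varepsilon\Big\}.$$

If no candidate survives, use all of $\Theta$ instead.

**3) Update the scores.** Consider a transition $\tau=(M,y)$ at step $k$ of an episode played by $\theta_0$. For each pair $(\theta,\theta')$, we test $\theta$ against the alternative that $\theta'$ is true.

Take any list $\vartheta_1,\dots,\vartheta_I\in\Theta$, with $I<J$, such that $\theta_0-\theta'$ is redundant given the vectors $\vartheta_j-\theta'$. For each $b\in\mathcal B_k$, apply Lemma 2 with

$$h=f_{k+1,\theta_0}^{\,3}(M\theta'+\cdot),\qquad G=G_b:=M-M_b.$$

Each choice of a list and an index $j$ gives a family $g=(g_b)_b$, which we call a *test*. We also include the zero test, so there are at most $J^2|\Theta|^J$ tests. Define

$$C(g)=\operatorname{avg}_b g_b^{15}(y_b+G_b\theta-M\theta').$$

Before seeing $y$, select a test that maximizes

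$$\operatorname{avg}_b g_b^3(y_b-M_b\theta')-C(g). \tag{6}$$

Then add $X_\tau=\operatorname{avg}_b g_b^9(y-M\theta')-C(g)$ to the score of $(\theta,\theta')$.

### Correctness of the Method

For a transition $\tau$ as above, let $h_\tau=f_{k+1,\theta_0}^{\,3}(M\theta^\star+\cdot)$. Its *prediction error* is $d_\tau=\nu h_\tau-Q_{k,\theta_0}(M)$. Its *evidence against $\theta$* is

$$e_\tau(\theta)=\max_g\ \operatorname{avg}_b\big[\nu g_b-\nu g_b^{18}\big(\cdot+G_b(\theta-\theta^\star)\big)\big]\ \ge0,$$

where $g$ ranges over the tests for $\theta'=\theta^\star$. Let $d_t$ and $e_t(\theta)$ be the sums of these quantities over episode $t$.

**Lemma 3.** Let $\kappa=B+11$. With probability at least $1-\beta$, the following statements hold in every epoch, with all episodes taken from that epoch.

- (a) The candidate $\theta^\star$ always survives, and $W_{0,\theta^\star}\le p_\kappa+K\varepsilon$.
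- (b) For every $t$, we have $\sum_{t'<t}e_{t'}(\theta_t)\le6\Xi$.
- (c) If $\theta_t-\theta^\star$ is redundant given $\theta_{t_1}-\theta^\star,\dots,\theta_{t_I}-\theta^\star$, with $I<J$, then $d_t\le K(\varepsilon+8/T)+8\sum_je_t(\theta_{t_j})$.
- (d) In every initial segment of the epoch, the number of failures is at most $\sum_t\big(W_{0,\theta_t}(x_0^t)+d_t\big)+\Xi$.

Lemma 3 is proved in Appendix A. Part (c) says that a large error of a redundant candidate produces evidence against later candidates. Part (b) limits that evidence, because those candidates survived.

**Theorem 1 (Regret bound).** Under Assumptions 1 and 2, let

$$\kappa=B+11=O\big(\sqrt{r\ln(rR)\ln(nT)}\big).$$

There is a bound $\rho=O(JK^{3/2}\sqrt{\Lambda T}\ln T)$, with an absolute constant, such that the following holds with probability at least $1-\beta$. Every forecast satisfies $\hat p_t\le p_\kappa$, and for every $T'\le T$,

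$$\#\{\text{failed episodes }t\le T'\}\ \le\ \sum_{t\le T'}\hat p_t(x_0^t)+\rho\ \le\ \sum_{t\le T'}p_\kappa(x_0^t)+\rho.$$

In particular, $\rho=\tilde O\big((rK)^{3/2}\sqrt{(n+r)T}\big)$, where $\tilde O$ hides factors polylogarithmic in $r,R,K,T$, and $1/\beta$.

*Proof.* Assume the event of Lemma 3. Part (a) gives $\hat p_t\le p_\kappa$.

Fix an initial segment of an epoch. Let $a_1\ge a_2\ge\cdots$ be its numbers $d_t-K(\varepsilon+8/T)$ in decreasing order. All are at most $K$. Take $i\ge J$ with $a_i>0$, and consider the episodes corresponding to $a_1,\dots,a_i$. For any set $\mathcal S$ of $J$ of them, Lemma 1 in temporal order and part (c) give

$$\frac J2\,a_i\le8\sum_{t<t'\text{ in }\mathcal S}e_t(\theta_{t'}).$$

Choose $\mathcal S$ uniformly at random. Each pair belongs to it with probability at most $J^2/i^2$. By part (b), the sum over all pairs among the $i$ episodes is at most $6\Xi i$. Taking expectations gives $a_i\le96J\Xi/i$.

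Since $KN\le T$, it follows that

$$\sum_td_t\le\Xi+8K+JK+96J\Xi\ln T.$$

Replacing $W_{0,\theta_t}(x_0^t)$ by $\hat p_t(x_0^t)$ in part (d) costs at most another $\Xi$. Hence the failures in the segment exceed the forecasts by $O(JK^2\sqrt{\Lambda N}\ln T)$. Summing over the powers of two $N\le T/K$ and adding the first $K$ episodes gives $\rho$. The last claim follows from

$$\Lambda=O\big(r^2\ln^2(rR)+nr\ln(rR)+\ln(KT/\beta)\big).\qquad∎$$

**Comparison with robust synthesis.** Treating $\alpha$ as nondeterministic can enlarge the successor sets by a radius of order $R$. In Theorem 1, the radius depends on $R$ only through $\sqrt{\ln R}$.

### Unknown Disturbance Bound

The forecasts allow optimistic model selection, in the manner of Maillard et al. (2013).

**Corollary 1.** Replace the bound in Assumption 2 by $\|q_k\|\le\delta$, for an unknown $\delta\in[1,R]$. There is a learner for which, with probability at least $1-\beta$, the number of failures is at most

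$$\sum_{t\le T}p_{2\kappa\delta}(x_0^t)+(\log_2R+2)(\rho+1).$$

*Proof.* For $i=0,\dots,\lceil\log_2R\rceil$, keep a copy of the learner that measures the state in units of $2^i$ and uses the same bound $R$. Give each episode to the remaining copy with the smallest forecast. Only that copy records it. Discard a copy once its failures exceed the sum of its forecasts, over its own episodes, by more than $\rho$.

Episodes are assigned before their noise is drawn. Thus Theorem 1 applies to the copy with $\delta\le2^i<2\delta$, after padding its run to $T$ episodes. With probability at least $1-\beta$, this copy is never discarded and its forecasts are at most $p_{2\kappa\delta}$. The chosen forecasts are then also at most $p_{2\kappa\delta}$, and each copy exceeds its own by at most $\rho+1$ in total. ∎

## 6 Necessity of the Enlargement

**Theorem 2 (Lower bound).** Let $r,\ell,\kappa,T$ be positive integers, and suppose that

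$$R\ge\big(8r\ell(\kappa+1)\big)^\ell,\qquad T\le\frac18\exp\Big(\frac{r\ell}{32(\kappa+1)^2}\Big).$$

There is a model satisfying Assumption 1, with $n=K=1$, a finite input set, a fixed initial state $x_0$, and a *known* noise density, that has the following property. For every possibly randomized learner, there are a parameter and a disturbance strategy satisfying Assumption 2 for which $p_\kappa(x_0)=0$, yet all $T$ episodes fail with probability at least $1/2$.

The proof is in Appendix A. The case $\ell=1$ is essentially the near-orthogonality construction of Du et al. (2020). For larger $\ell$, we pack $\ell$ signs into each parameter by Kronecker substitution, and let the noise hide the cross terms. A similar exchange of dimension for precision appears in Brakerski et al. (2013).

**The square-root law.** Let $D=r\ln R$, and suppose $R\ge16D^2$. For $\kappa\le\sqrt D$, the choice $\ell=\lfloor\ln R/\ln(16D^2)\rfloor$ satisfies the first condition and gives $r\ell=\Omega(D/\ln D)$. Hence any guarantee with $\beta<1/2$ and $\rho<T$, for some $T$ polynomial in $D$, requires

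$$\kappa=\Omega\big(\sqrt D/\ln D\big).$$

For $n$ and $K$ polynomial in $D$, Theorem 1 provides such a guarantee with $\kappa=O(\sqrt{D\ln D})$. The two bounds differ by a factor $O((\ln D)^{3/2})$.

**Noise and nondeterminism interact.** In the scalar one-step problem without noise, the estimator of Lattimore, Szepesvári, and Weisz (2020) predicts the effect of every input to within $O(\sqrt r)$, whatever $R$ is. The dependence on $\ln R$ in Theorem 2 therefore comes from the noise, even though its law is known.

## 7 Conclusions and Future Work

For the models of Section 2, learning in polynomially many episodes costs an enlargement of the disturbance. In the worst case, and up to logarithmic factors, this enlargement is the square root of the number of relevant parameter bits.

**Scalability.** Our learner enumerates exponentially many candidates and tests, and obtains the tests from an existence argument. The constants are large, and we do not claim that the polynomial in $\rho$ is optimal. Efficient methods for structured noise laws remain to be found.

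**Safe learning.** Theorem 1 bounds the total number of failures, including those incurred while exploring. It does not certify individual episodes. Obtaining such certificates under an adaptive adversary is a natural next question.

## References

- Appel, A.; and Kosoy, V. 2025. Regret bounds for robust online decision making. *COLT*.
- Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. 2026. arXiv:2612.20254.
- Badings, T.; and Abate, A. 2025. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062.
- Badings, T.; Romao, L.; Abate, A.; and Jansen, N. 2023. Probabilities are not enough: Formal controller synthesis for stochastic dynamical models with epistemic uncertainty. *AAAI*. arXiv:2210.05989.
- Benjamini, I.; Duminil-Copin, H.; Kozma, G.; and Yadin, A. 2015. Disorder, entropy and harmonic functions. *Ann. Probab.*
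- Brakerski, Z.; Langlois, A.; Peikert, C.; Regev, O.; and Stehlé, D. 2013. Classical hardness of learning with errors. *STOC*.
- Cover, T.; and Thomas, J. 2006. *Elements of Information Theory*. Wiley.
- Du, S.; Kakade, S.; Wang, R.; and Yang, L. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Fan, K. 1953. Minimax theorems. *PNAS*.
- Gracia, I.; and Lahijanian, M. 2026. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
- Gracia, I.; Laurenti, L.; Mazo, M.; Abate, A.; and Lahijanian, M. 2024. Temporal logic control for nonlinear stochastic systems under unknown disturbances. arXiv:2412.11343.
- Hazan, E.; Kakade, S.; and Singh, K. 2020. The nonstochastic control problem. *ALT*.
- Ho, D.; Le, H.; Doyle, J.; and Yue, Y. 2021. Online robust control of nonlinear systems with large uncertainty. *AISTATS*.
- Hsieh, J.-T.; Lee, D.; Mohanty, S.; Putterman, A.; and Zhang, R. 2025. Sparsifying Cayley graphs on every group. Preprint.
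- Kaimanovich, V.; and Vershik, A. 1983. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*
- Kakade, S.; Krishnamurthy, A.; Lowrey, K.; Ohnishi, M.; and Sun, W. 2020. Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Le Cam, L. 1973. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Lyons, T.; and Zheng, W. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.
- Maillard, O.-A.; Nguyen, P.; Ortner, R.; and Ryabko, D. 2013. Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Naor, A.; Peres, Y.; Schramm, O.; and Sheffield, S. 2006. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*
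- Osband, I.; and Van Roy, B. 2014. Model-based reinforcement learning and the eluder dimension. *NeurIPS*.
- Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.*
- Sun, W.; Jiang, N.; Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2019. Model-based RL in contextual decision processes. *COLT*.

## A Proofs

We use the maximal Azuma–Hoeffding inequality. Suppose a martingale starts at zero and has at most $L$ increments, each confined, given the past, to an interval of length $c$. Then it ever leaves $[-s,s]$ with probability at most $2\exp(-2s^2/(Lc^2))$.

### Proof of Lemma 1 (Redundant Vectors)

Let $Z_1,\dots,Z_J$ be independent, each a sum of Poisson(1) many independent uniform signs. By Poisson splitting, $S_i=\sum_{j\ge i}Z_jw_j$ has the law of the endpoint of the walk on $w_i,\dots,w_J$. Let $H$ denote entropy in nats.

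An integer random variable with variance at most $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$ (Cover and Thomas 2006). Each coordinate of $\lceil4R\rceil S_1$ is an integer with variance at most $81R^2J$. Using $J\le256(rR)^2$ and $rR\ge2$, we get

$$H(S_1)\le\frac r2\ln(1400R^2J)\le\frac{23}2\,r\ln(rR).$$

The increment $H(S_i)-H(S_{i+1})$ is the mutual information of $Z_i$ and $S_i$, so it is nonnegative. By Pinsker's inequality, it is at least $2\,\mathbb E[\phi(Z_i)^2]$, where $\phi(z)=d_{\rm TV}(S_{i+1}+zw_i,\,S_i)$.

Suppose $w_i$ is not redundant. The triangle inequality gives $\phi(0)+\phi(\pm1)>1/2$, and so $\phi(0)^2+\phi(\pm1)^2>1/8$. The value $Z_i=0$ has probability at least $1/e$, and each of the values $\pm1$ has probability at least $1/(2e)$. The increment therefore exceeds $1/(4e)>1/11$.

Since $H(S_{J+1})=0$, at most $11H(S_1)\le126.5\,r\ln(rR)\le J/2$ indices are not redundant. ∎

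### Proof of Lemma 2 (Extrapolation)

If $I=0$, then $w_0=0$ and the claim is immediate. Let $I\ge1$, and first fix a finitely supported $\nu$.

Let $\mathsf t(v,a)$ be the least probability of $\|y+v-y'\|>a$ over all couplings $(y,y')$ of $\nu$ with itself. Then

$$\mathsf t(v,a)=\max_{g:\mathbb Z^n\to[0,1]}\big[\nu g-\nu g^a(\cdot+v)\big]. \tag{7}$$

The inequality $\ge$ holds because $g(y')\le g^a(y+v)$ whenever $\|y+v-y'\|\le a$. Equality for some indicator $g$ is the theorem of Strassen (1965), which in this finite setting is max-flow min-cut. Transposing and composing couplings gives

$$\mathsf t(v'-v,2a)\le\mathsf t(v,a)+\mathsf t(v',a). \tag{8}$$

**Step 1: Couple the noise along the walk.** Put $v_j=Gw_j$ and $\Sigma=\sum_j\mathsf t(v_j,18)$. Let $\pi_j^+$ be an optimal coupling for $\mathsf t(v_j,18)$, and let $\pi_j^-$ be its transpose.

Draw $y_0\sim\nu$ independently of the walk. Then draw $y_l$ from $\pi_{j_l}^{\sigma_l}(y_{l-1},\cdot)/\nu(y_{l-1})$. Each of these kernels preserves $\nu$. Thus, given the whole walk, $(y_0,y_L)$ is a coupling of $\nu$ with itself.

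The errors $z_l=y_{l-1}+\sigma_lv_{j_l}-y_l$ sum to $y_0+GS-y_L$. Let $\bar z_l=z_l\mathbf 1\{\|z_l\|\le18\}$. Each index $j$ is used once in expectation, so the expected number of steps with $\bar z_l\ne z_l$ is $\Sigma$.

**Step 2: The errors cancel.** Condition only on $L$, with $1\le L\le8J$. The steps form a time-homogeneous Markov chain, so $\psi(y)=\mathbb E[\bar z_l\mid y_{l-1}=y]$ does not depend on $l$. Also $\|\psi\|\le18$. The sum

$$Y=\sum_{l=1}^L\big(\bar z_l-\psi(y_{l-1})\big)$$

is the final value of a martingale whose coordinate increments lie in intervals of length 36. With $s=72\sqrt{J\ln(4nT)}$, the Azuma–Hoeffding inequality and a union bound over coordinates give $\mathbb P(\|Y\|>s)\le1/(2T)$.

A path, together with its labels $(j_l,\sigma_l)$, has probability

$$(2I)^{-L}\,\frac{\prod_{l=1}^L\pi_{j_l}^{\sigma_l}(y_{l-1},y_l)}{\prod_{l=1}^{L-1}\nu(y_l)}.$$

This is unchanged when we reverse the path and flip every sign. That operation negates each error. Hence $Y'=\sum_l(-\bar z_l-\psi(y_l))$ has the same law as $Y$. The drift terms telescope:

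$$2\sum_l\bar z_l=Y-Y'+\psi(y_0)-\psi(y_L).$$

So $\|\sum_l\bar z_l\|\le s+18=B/2$ with conditional probability at least $1-1/T$. This also holds for $L=0$. Together with Step 1, we obtain

$$\mathbb E\big[\mathsf t(GS,B/2)\,\mathbf 1\{L\le8J\}\big]\le\Sigma+1/T. \tag{9}$$

**Step 3: Use redundancy.** By Definition 2, we can couple two copies of the walk so that their endpoints satisfy $S'=S+w_0$ with probability at least $1/2$. By Markov's inequality, each copy has more than $8J$ steps with probability at most $1/8$. Thus, with probability at least $1/4$, both have at most $8J$ steps and $w_0=S'-S$.

Apply Eq. (8) on this event, take expectations, and use Eq. (9) for both copies. This gives

$$\mathsf t(Gw_0,B)\le8\Sigma+8/T. \tag{10}$$

**Step 4: Remove the dependence on $\nu$.** Let $\Phi(g,\nu)$ be the right side of Eq. (5) minus its left side, where $g=(g_1,\dots,g_I)$. By Eqs. (7) and (10), $\max_g\Phi(g,\nu)\ge0$ for every finitely supported $\nu$.

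The set of all $g$ is convex and compact in the product topology. The finitely supported laws form a convex set, on which $\Phi$ is affine. Each value of $g_j^{18}$ is a maximum of finitely many coordinates of $g$, so $\Phi$ is concave and continuous in $g$. Under these conditions, the minimax theorem of Fan (1953) gives

$$\max_g\inf_\nu\Phi=\inf_\nu\max_g\Phi\ge0.$$

A maximizer satisfies Eq. (5) for every point mass. Integrating that pointwise inequality proves Eq. (5) for every $\nu$. ∎

### Proof of Lemma 3 (Correctness of the Tests)

**Concentration.** Fix an epoch. Call a sequence of functions $\varphi_i:\mathbb Z^n\to[0,1]$ *predictable* if each is determined before the corresponding noise $\xi_i$ is drawn. By Assumption 2, the terms $\varphi_i(\xi_i)-\nu\varphi_i$ are then martingale increments, each confined to an interval of length one.

Fix $k$, $M\in\mathcal M$, candidates $\theta_0,\theta,\theta'$, and the list and index that specify a test. With $f=f_{k+1,\theta}$, consider the following six sequences over $b\in\mathcal B_k$:

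$$f^a\big(M\theta^\star+G_b(\theta-\theta^\star)+\cdot\big)\quad\text{for }a\in\{B+3,B+9\},$$

$$g_b,\qquad g_b^6,\qquad g_b^{12}\big(\cdot+M(\theta-\theta')\big),\qquad g_b^{18}\big(\cdot+G_b(\theta-\theta')\big).$$

They are predictable, because they depend only on earlier batches and on $M_b$. We require $|\operatorname{avg}_b(\varphi_b(\xi_b)-\nu\varphi_b)|\le\varepsilon$ for all of them. This requirement is uniform over the choices just fixed, so it also covers choices that the learner makes later.

Over the at most $K^2N$ transitions $\tau$ of the epoch, the sequence $h_\tau$ is predictable. So are $\operatorname{avg}_bg_b^6$ and $\operatorname{avg}_bg_b^{12}(\cdot+M(\theta-\theta'))$, where $g$ is the test selected at $\tau$ for a fixed pair $(\theta,\theta')$. We require all their centered partial sums to be at most $\Xi$ in absolute value.

Each requirement fails with probability at most $2e^{-2\Lambda}$. There are at most $T$ epochs, with at most $9KJ^2|\mathcal M||\Theta|^{J+3}$ requirements each. So all hold with probability at least $1-\beta$, which we now assume.

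**Part (a).** Let $\theta=\theta^\star$ and $v=M(\theta^\star-\theta')$. By Eq. (3), the point $y-M\theta'$ is within 3 of $\xi_\tau+v$, and $y_b+G_b\theta-M\theta'$ is within 3 of $\xi_b+v$. Hence

$$X_\tau\le\operatorname{avg}_b\big[g_b^{12}(\xi_\tau+v)-g_b^{12}(\xi_b+v)\big]\le\operatorname{avg}_b\big[g_b^{12}(\xi_\tau+v)-\nu g_b^{12}(\cdot+v)\big]+\varepsilon.$$

Every score of $\theta^\star$ is thus at most $2\Xi$, so $\theta^\star$ survives.

We next prove $W_{k,\theta^\star}\le P_k+(K-k)\varepsilon$ by backward induction. The boundary values agree. For $x\in\mathcal Z\setminus\mathcal G$ and $u\in\mathcal U$, choose $u'\in\mathcal U_0$ with $\|F(x,u')-F(x,u)\|\le1/8$. Put $M=M(x,u')$ and $f=f_{k+1,\theta^\star}$. By Eq. (3) and concentration,

$$W_{k,\theta^\star}(x)\le\operatorname{avg}_bf^{B+9}(M\theta^\star+\xi_b)\le\mathbb E\,f^{B+9}(M\theta^\star+[\eta])+\varepsilon.$$

The point $M\theta^\star+[\eta]$ is within $7/8$ of $F(x,u)\alpha+\eta$. Since $B+9+\frac12+\frac78<\kappa$, the integrand is at most

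$$\sup_{\|q\|<\kappa}W_{k+1,\theta^\star}\big(F(x,u)\alpha+q+\eta\big).$$

The induction hypothesis and an infimum over $u$ complete the step.

**Part (b).** Let $\theta'=\theta^\star$. Then

$$y_b+G_b\theta-M\theta^\star=(y_b-M_b\theta^\star)+G_b(\theta-\theta^\star).$$

For every test, Eqs. (3) and (4) therefore give

$$g_b(\xi_b)\le g_b^3(y_b-M_b\theta^\star)\le g_b^6(\xi_b),\qquad C(g)\le\operatorname{avg}_bg_b^{18}\big(\xi_b+G_b(\theta-\theta^\star)\big).$$

By concentration, the maximum of Eq. (6) is at least $e_\tau(\theta)-2\varepsilon$. The selected test thus satisfies $\operatorname{avg}_b\nu g_b^6-C(g)\ge e_\tau(\theta)-3\varepsilon$. Since $g_b^9(y-M\theta^\star)\ge g_b^6(\xi_\tau)$, we have

$$X_\tau\ge e_\tau(\theta)-3\varepsilon+\operatorname{avg}_b\big[g_b^6(\xi_\tau)-\nu g_b^6\big].$$

So the score of $(\theta,\theta^\star)$ is at least $\sum_\tau e_\tau(\theta)-4\Xi$. For a survivor, that score is at most $2\Xi$. Taking $\theta=\theta_t$ proves the claim.

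**Part (c).** Let $\tau$ belong to episode $t$, and put $w=\theta_t-\theta^\star$ and $f=f_{k+1,\theta_t}$. The point $y_b+G_b\theta_t$ is within 3 of $M\theta^\star+G_bw+\xi_b$. Moreover, Eq. (4) gives $h_\tau^B(z)\le f^{B+3}(M\theta^\star+z)$. Hence

$$Q_{k,\theta_t}(M)\ge\operatorname{avg}_bf^{B+3}(M\theta^\star+G_bw+\xi_b)\ge\operatorname{avg}_b\nu h_\tau^B(\cdot+G_bw)-\varepsilon.$$

The list $\theta_{t_1},\dots,\theta_{t_I}$ is among those that define the tests at $\tau$ for $\theta'=\theta^\star$. Averaging Eq. (5) over $b$ yields

$$d_\tau\le\varepsilon+8/T+8\sum_je_\tau(\theta_{t_j}).$$

Summing over the at most $K$ transitions of the episode proves the claim.

**Part (d).** At each transition of episode $t$, we have $W_{k,\theta_t}(x_k)=Q_{k,\theta_t}(M)$. By Eq. (3), we also have $W_{k+1,\theta_t}(x_{k+1})\le f_{k+1,\theta_t}(y)\le h_\tau(\xi_\tau)$. When the episode ends, $W$ equals the indicator of failure. Telescoping gives

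$$\mathbf 1\{t\text{ fails}\}\le W_{0,\theta_t}(x_0^t)+d_t+\sum_{\tau\text{ in }t}\big(h_\tau(\xi_\tau)-\nu h_\tau\big).$$

Over any initial segment of the epoch, the last terms sum to at most $\Xi$. ∎

### Proof of Theorem 2 (Lower Bound)

**The model.** Put $\Pi=4(\kappa+1)$ and $A=2r\ell\Pi$, so that $A^\ell\le R$. Let

$$x_0=0,\qquad\mathcal Z=\mathbb R,\qquad\mathcal G=\Pi\mathbb Z+[\Pi/4,3\Pi/4],\qquad\mathcal U=\{\pm1\}^{r\times\ell}.$$

The noise is the sum of two independent variables, one uniform on $\Pi\cdot\{1,\dots,\lceil4RT\rceil\}$ and one uniform on $[-1/2,1/2]$. For hidden signs $\sigma\in\{\pm1\}^{r\times\ell}$, define

$$\alpha_i=\frac1{2A^\ell}\sum_{l=1}^\ell\sigma_{il}A^l,\qquad F_i(u)=\frac{\Pi A^\ell}{r\ell}\sum_{l=1}^\ell u_{il}A^{-l}.$$

Then $|\alpha_i|\le1$ and $\|F\|\le\Pi A^\ell/(A-1)\le R$. Furthermore,

$$F(u)\alpha=\frac\Pi{2r\ell}\sum_i\sum_{l,l'}\sigma_{il}u_{il'}A^{l-l'}.$$

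The terms with $l>l'$ are multiples of $\Pi$, because $2r\ell$ divides $A$. The terms with $l<l'$ total at most $\Pi/(2(A-1))\le1/2$ in absolute value. Hence

$$F(u)\alpha\in\frac{\Pi}{2r\ell}\langle\sigma,u\rangle+\Pi\mathbb Z+[-\tfrac12,\tfrac12]. \tag{11}$$

**The informed controller succeeds.** For $u=\sigma$ and $|q|<\kappa$, Eq. (11) places $x_1$ within $\kappa+1=\Pi/4$ of $\Pi/2+\Pi\mathbb Z$. Thus $p_\kappa(x_0)=0$.

**The learner fails.** Call an input *uninformative* if $|\langle\sigma,u\rangle|\le r\ell/\Pi$. For such an input, Eq. (11) lets the adversary choose $|q|\le1$ so that $F(u)\alpha+q=\Pi j$ for an integer $j$ with $|j|\le R$. The law of $x_1$ is then within total variation distance $1/(4T)$ of the noise law. For all other inputs, the adversary chooses $q=0$.

Draw $\sigma$ uniformly, and consider a fictitious run in which the learner always observes pure noise. All its episodes fail, and its inputs are independent of $\sigma$. By Hoeffding's inequality, all these inputs are uninformative, except with probability at most

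$$2T\exp\big(-r\ell/(2\Pi^2)\big)\le1/4.$$

Couple the real run to the fictitious one, using the same internal randomness for the learner. While the runs agree and the inputs are uninformative, each episode separates them with probability at most $1/(4T)$. They therefore agree throughout with probability at least $1/2$. This holds on average over $\sigma$, so it holds for some $\sigma$. ∎
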